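# ON THE EXISTENCE OF THE AHO SEARCH DIRECTION IN MATRIX-WEIGHTED NEIGHBORHOODS FOR THE MONOTONE SEMI-DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By results of Monteiro and Zanjácomo and of Tseng, the Alizadeh-Haeberly-Overton (AHO) direction exists at a positive definite pair $(x,y)$ if $x^{1/2}yx^{1/2}$ is within relative distance $1/2$ of a positive multiple of the identity. We replace the multiple of the identity by an arbitrary positive definite weight $w$ commuting with $x$. We give an explicit radius, depending on one parameter $\gamma(x,w)$ and not on the dimension, within which the direction exists and is unique for every monotone semi-definite LCP. For every such $x$ and $w$, this radius is within a factor $\sqrt{13}$ of the largest possible one. If the matrices have a block of size at least 3, it is the exact worst-case radius for each value of the parameter. In particular, existence is obtained for pairs that no condition on the eigenvalues of $xy$ alone can cover and for which $xy+yx$ is indefinite. When $w$ is a nonincreasing function of $x$, we show that the radius $7/9$ suffices, however ill-conditioned $w$ is.

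## 1 Introduction

The search direction of Alizadeh, Haeberly, and Overton (AHO) [1] for semi-definite programming and the monotone semi-definite linear complementarity problem (SDLCP) can fail to exist at positive definite iterates. The two basic sufficient conditions for its existence are a semidefiniteness condition of Shida, Shindoh, and Kojima [5] (also see [6]) and a centrality condition of Monteiro and Zanjácomo [4]. Tseng [7] derived both from one monotonicity criterion and showed that the constant $1/2$ in the centrality condition cannot be raised above $0.9837\ldots$ Tunçel and Wolkowicz [8] later strengthened both conditions. Closeness to the central path is still used to guarantee existence, for instance in recent work on weighted paths [2]. In this paper we determine, up to an absolute constant, how large a neighborhood of an arbitrary commuting pair can play the same role.

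We use the setting of [7]. Fix a block-diagonal structure, and let $\mathcal X$ be the algebra of real $n\times n$ matrices with this structure, with $\langle a,b\rangle:=\mathrm{tr}[a^Tb]$ and $\|a\|:=\langle a,a\rangle^{1/2}$. Write $\mathcal S$ for the symmetric matrices in $\mathcal X$, $\mathcal S_{++}$ for the positive definite matrices in $\mathcal S$, $e$ for the identity, and $\|\cdot\|_\infty$ for the spectral norm. The AHO direction at $(x,y)\in\mathcal S_{++}\times\mathcal S_{++}$ is a solution $(u,v)\in\mathcal S\times\mathcal S$ of

$$Au+Bv=s_1,\qquad Mu-v=s_2, \tag{1}$$

where $s_1,s_2\in\mathcal S$, the linear mapping $M:\mathcal S\to\mathcal S$ is monotone, and $A,B$ are the invertible self-adjoint mappings

$$Au:=\tfrac12(yu+uy),\qquad Bv:=\tfrac12(xv+vx). \tag{2}$$

We rely on the following criterion [7, Cor. 1]. If $AB^*$ is strictly monotone, meaning that $\langle d,AB^*d\rangle>0$ for all nonzero $d\in\mathcal S$, then (1) has a unique solution for every monotone $M$ and all $s_1,s_2$. Otherwise, for every $s_1$ there are a monotone $M$ and an $s_2$ for which (1) has no solution. By [7, Prop. 2], strict monotonicity holds under either of the two conditions mentioned above:

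(i) $xy+yx$ is positive semidefinite;

(ii) $\|x^{1/2}yx^{1/2}-\omega e\|_\infty\le\omega/2$ for some $\omega>0$.

Our results extend (ii). Let $w\in\mathcal S_{++}$ commute with $x$. For $\beta\in[0,1)$, define

$$\mathcal N(x,w,\beta):=\{y\in\mathcal S:\ \|w^{-1/2}x^{1/2}yx^{1/2}w^{-1/2}-e\|_\infty\le\beta\}\subset\mathcal S_{++}.$$

The center $x^{-1}w$ of this set can be any element of $\mathcal S_{++}$ commuting with $x$. Condition (ii) is the case $w=\omega e$, $\beta=1/2$. Let $\beta^*(x,w)$ be the supremum of those $\beta\in[0,1)$ for which $AB^*$ is strictly monotone for every $y\in\mathcal N(x,w,\beta)$.

An orthogonal matrix in $\mathcal X$ diagonalizes both $x$ and $w$. Denote the resulting diagonal entries by $x_i$ and $w_i$, and define

$$\gamma(x,w):=\left(\max_{i,k}\ \min\left\{\frac{w_k}{w_i},\ \frac{5x_k}{x_i}\right\}\right)^{1/2},\qquad \psi(\gamma):=\frac{2(\gamma+1)}{(\gamma+1)^2+1}. \tag{3}$$

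The maximum is over indices in the same block. It includes $i=k$, so $\gamma(x,w)\ge1$. Our main result is that, for all commuting $x,w\in\mathcal S_{++}$,

$$\psi(\gamma(x,w))\ \le\ \beta^*(x,w)\ \le\ \sqrt{13}\,\psi(\gamma(x,w)). \tag{4}$$

First, we prove a trace inequality (see Prop. 1) and derive from it the lower bound in (4). We also obtain the radius $7/9$ for weights that are nonincreasing in $x$ (see Prop. 2). Second, we prove the upper bound in (4) and show that, if some block has size at least 3, the function $\psi$ cannot be increased at any $\gamma\ge1$ (see Prop. 3). Third, we characterize the functions $\phi$ for which the weights $w=\phi(x)$ admit a positive radius independent of $x$ and $n$ (see Cor. 2).

For a scalar weight, (4) gives the radius $\psi(1)=4/5$, which by the example proving Prop. 3(b) covers every dimension-free improvement of the constant in (ii). Our interest is in nonscalar weights. These allow the eigenvalues of $xy$ to be arbitrarily spread out: the radius is small only if $w$ and $x$ both increase by a large factor between the same two eigenvectors. We do not claim that our conditions contain (i), but they can be combined with it, as noted after Prop. 2.

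In what follows, $a^\pm:=(a\pm a^T)/2$ for any square matrix $a$. Thus

$$\langle a,b\rangle=\langle a^+,b^+\rangle+\langle a^-,b^-\rangle,\qquad \mathrm{tr}[ab]=\langle a^+,b^+\rangle-\langle a^-,b^-\rangle.$$

A projection is a symmetric matrix $p$ with $p^2=p$.

## 2 The Results

Strict monotonicity of $AB^*$ is invariant under orthogonal changes of basis in $\mathcal X$, so we may take $x$ and $w$ to be diagonal. For $d\in\mathcal S$, (2) gives

$$2\langle d,AB^*d\rangle=\mathrm{tr}[dyxd+dydx]=\sum_{i,j,k}d_{ki}\,y_{ij}\,d_{jk}\,(x_j+x_k). \tag{5}$$

We make the substitutions

$$z:=w^{-1/2}x^{1/2}yx^{1/2}w^{-1/2},\qquad g:=w^{1/2}dw^{1/2},\qquad c:=x^{1/2}gx^{-1/2}. \tag{6}$$

Then $g$ ranges over $\mathcal S$ as $d$ does, and

$$c_{ik}c_{ki}=g_{ik}^2,\qquad c_{ik}^2=\frac{x_i}{x_k}\,g_{ik}^2. \tag{7}$$

Since $(c+c^T)_{jk}=(x_j+x_k)g_{jk}/\sqrt{x_jx_k}$, equation (5) becomes

$$2\langle d,AB^*d\rangle=F(w^{-1}),\qquad\text{where}\quad F(\rho):=\mathrm{tr}[\rho\,cz(c+c^T)]. \tag{8}$$

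For fixed $c$, the quantity $F(\rho)$ is linear in the diagonal matrix $\rho$ and linear in $z$. This will reduce the problem to the case where $z$ has at most two distinct eigenvalues and $\rho$ has at most three.

For scalar $w$, the substitution (6) and the use of $\mathrm{tr}[c^2]\ge0$ come from the proof of [7, Prop. 2]. We also use two standard devices: subtracting multiples of nonnegative or vanishing quadratic forms (the S-procedure), and writing a function as an average over its level sets. The main work is in the following inequality and in the averaging argument of Prop. 2.

For $t\in(0,1]$, let

$$r:=1+2t,\qquad \theta:=\frac{2tr}{r-t^2}=1+\frac{5t^2-1}{r-t^2},\qquad 
(\theta_1,\theta_2):=\begin{cases}(5t^2,\,1)&\text{if }5t^2\le1,\\ (\theta,\,\theta)&\text{if }5t^2>1.\end{cases} \tag{9}$$

**Proposition 1** *Let $t\in(0,1]$, let $z\in\mathcal S$ have all its eigenvalues in $\{1,r^2\}$, and let $h:=(z-re)/(2t)$. Let $p\in\mathcal S$ be a projection, and let $a,b\in\mathcal X$ satisfy $pa=pb=0$ and $a^Tb=0$. Then the quantity*

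$$G:=\mathrm{tr}\left[z\left(a^Ta+b^Tb+2t\,a^Tb+a^2+b^2+t\,ab+t^{-1}ba\right)\right]-(1+t)\,\mathrm{tr}\left[a^2+b^2+(1+t^{-1})ab\right]$$

*satisfies*

$$G\ \ge\ \frac{t^2}{r}\left(\frac{\|ahp\|^2}{\theta_1}+\frac{\|bhp\|^2}{\theta_2}\right). \tag{10}$$

**Proof.** The statement is orthogonally invariant, so assume $z=\mathrm{diag}[z_1,\ldots,z_n]$. Let $K_1:=\{i:z_i=1\}$ and $K_2:=\{i:z_i=r^2\}$. A subscript $[1]$ or $[2]$ will denote the corresponding principal submatrix. The diagonal entries of $h$ are $-1$ on $K_1$ and $r$ on $K_2$. With $|h|$ the entrywise absolute value, define

$$f:=ah-hb^T,\qquad \hat f:=ah+|h|\,b^T.$$

We first express $G$ in terms of $f$ and $\hat f$. The vanishing term $2t\,a^Tb$ is kept, so that (11)–(13) below are identities in the entries of $a$ and $b$. Expanding the traces gives

$$G=\sum_{i,j}\Big(z_j\big(a_{ij}^2+b_{ij}^2+2t\,a_{ij}b_{ij}\big)+\sigma_{ij}\big(a_{ij}a_{ji}+b_{ij}b_{ji}\big)+\alpha_{ij}\,a_{ij}b_{ji}\Big),$$

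where $\sigma_{ij}:=(z_i+z_j)/2-1-t$ and $\alpha_{ij}:=tz_i+(z_j-(1+t)^2)/t$. These coefficients have the following values.

| $(z_i,z_j)$ | $\sigma_{ij}$ | $\alpha_{ij}$ |
|---|---|---|
| $(1,1)$ | $-t$ | $-2$ |
| $(1,r^2)$ | $tr$ | $2r$ |
| $(r^2,1)$ | $tr$ | $4t^2+4t^3-2$ |
| $(r^2,r^2)$ | $3t+4t^2$ | $2+4t+4t^2+4t^3$ |

On $K_1\times K_1$ we have $f_{[1]}=\hat f_{[1]}=b_{[1]}^T-a_{[1]}$, and the corresponding terms of $G$ sum to

$$\|f_{[1]}\|^2-t\,\mathrm{tr}[f_{[1]}^2]=(1-t)\|f_{[1]}^+\|^2+(1+t)\|f_{[1]}^-\|^2. \tag{11}$$

For $i\in K_1$ and $j\in K_2$ we have

$$f_{ij}=\hat f_{ij}=ra_{ij}+b_{ji},\qquad f_{ji}=-a_{ji}-rb_{ij},\qquad \hat f_{ji}=-a_{ji}+rb_{ij}.$$

The terms of $G$ indexed by $(i,j)$ and $(j,i)$ sum to

$$\begin{aligned}
&f_{ij}^2-2tf_{ij}f_{ji}+a_{ji}^2+r^2b_{ij}^2+(4t^2+4t^3-2)a_{ji}b_{ij}\\
&\quad=f_{ij}^2-2tf_{ij}f_{ji}+\frac{t(1+t+t^2)}{r}f_{ji}^2+\frac{(1+t)(1-t^2)}{r}\hat f_{ji}^2\\
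&\quad=\frac{2t}{r}\Big((1-t)(f^+_{ij})^2+(1+t)(f^-_{ij})^2\Big)+\frac{1+t}{r}\Big((f_{ij}-tf_{ji})^2+(1-t^2)\hat f_{ji}^2\Big).
\end{aligned} \tag{12}$$

The terms indexed by $K_2\times K_2$ sum to

$$\begin{aligned}
&(1+7t+8t^2)\big(\|a_{[2]}^+\|^2+\|b_{[2]}^+\|^2\big)+(2+6t+12t^2+12t^3)\langle a_{[2]}^+,b_{[2]}^+\rangle\\
&\quad+(1+t)\Big(\|a_{[2]}^-\|^2+\|b_{[2]}^-\|^2+(4t^2-2)\langle a_{[2]}^-,b_{[2]}^-\rangle\Big).
\end{aligned}$$

Since $f_{[2]}^\pm=r(a_{[2]}^\pm\mp b_{[2]}^\pm)$ and $\hat f_{[2]}^\pm=r(a_{[2]}^\pm\pm b_{[2]}^\pm)$, this equals

$$\begin{aligned}
\frac1{r^2}\Big(&t(1-t)(2+3t)\|f_{[2]}^+\|^2+t^2(1+t)\|f_{[2]}^-\|^2\\
&+(1+t)^2(1+3t)\|\hat f_{[2]}^+\|^2+(1+t)(1-t^2)\|\hat f_{[2]}^-\|^2\Big).
\end{aligned} \tag{13}$$

Using $t\le r\le2+3t$ in (11), in the last line of (12), and in (13), we obtain

$$G\ge\frac{t(1-t)}{r}\|f^+\|^2+\frac{t^2(1+t)}{r^2}\|f^-\|^2.$$

Now $pa=pb=0$ gives $fp=ahp$ and $f^Tp=-bhp$. Hence $f^\pm p=(a\mp b)hp/2$ and $pf^\pm p=0$. The two off-diagonal blocks of $f^\pm$ with respect to $p$ have equal norms, so

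$$\|f^\pm\|^2\ge2\|f^\pm p\|^2=\tfrac12\left(\|ahp\|^2+\|bhp\|^2\right),$$

where the equality uses $a^Tb=0$. Since $(1-t)r+t(1+t)=r-t^2$, it follows that

$$G\ge\frac{t^2}{r\theta}\left(\|ahp\|^2+\|bhp\|^2\right). \tag{14}$$

This is (10) when $5t^2>1$.

Suppose $5t^2\le1$, so that $t<1/2$. Then $t(1+t+t^2)/r\ge4t^2/3$, because $t+5t^2\le3$. Thus the first three terms in the middle line of (12) sum to at least

$$\tfrac14f_{ij}^2+\tfrac34\left(f_{ij}-\tfrac43tf_{ji}\right)^2\ge\tfrac14\hat f_{ij}^2.$$

Also $1-t>1/4$ and $(1+t)(1-t^2)/r^2\ge\frac34\cdot\frac38>\frac14$. Hence (11)–(13) and $\hat fp=ahp$ yield

$$G\ge\tfrac14\|\hat f\|^2\ge\tfrac14\|ahp\|^2. \tag{15}$$

By (9), $1-\theta\ge(1-5t^2)/r\ge0$. Adding $\theta$ times (14) to $1-\theta$ times (15) gives

$$G\ge\frac{t^2}{r}\left(\|ahp\|^2+\|bhp\|^2\right)+\frac{1-5t^2}{5r}\|ahp\|^2=\frac{1}{5r}\|ahp\|^2+\frac{t^2}{r}\|bhp\|^2,$$

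which is (10). ∎

**Corollary 1** *Let $t$ and $z$ be as in Prop. 1. Let $x\in\mathcal S_{++}$ be diagonal, let $g\in\mathcal S$, and let $c:=x^{1/2}gx^{-1/2}$. Partition $\{1,\ldots,n\}$ into possibly empty sets $I_0,I_1,I_2$, with coordinate projections $p_0,p_1,p_2$. Then*

$$F(p_1+t^2p_2)\ge\frac12\sum_{i,k}\kappa_{ik}\,g_{ik}^2,$$

*where*

$$\kappa_{ik}=\kappa_{ki}:=\begin{cases}
2(1+t)& i,k\in I_1,\\
(1+t)^2& i\in I_1,\ k\in I_2,\\
2t^2(1+t)& i,k\in I_2,\\
r\,(1-\theta_1x_i/x_k)& i\in I_0,\ k\in I_1,\\
rt^2(1-\theta_2x_i/x_k)& i\in I_0,\ k\in I_2,\\
0& i,k\in I_0.
\end{cases} \tag{16}$$

**Proof.** Let

$$a:=p_1c,\qquad b:=tp_2c,\qquad a':=p_1c^Tp_0,\qquad b':=tp_2c^Tp_0.$$

Then $p_0a=p_0b=0$ and $a^Tb=0$. Moreover, $(p_1+t^2p_2)c=a+tb$ and $c=a+t^{-1}b+p_0c$. Writing $F(\rho)=\mathrm{tr}[zc^T\rho c]+\mathrm{tr}[zc\rho c]$, we find

$$\begin{aligned}
F(p_1+t^2p_2)&=\mathrm{tr}[z(a^Ta+b^Tb)]+\mathrm{tr}[z(a+t^{-1}b+p_0c)(a+tb)]\\
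&=G+(1+t)\,\mathrm{tr}[a^2+b^2+(1+t^{-1})ab]+\langle az,a'\rangle+\langle bz,b'\rangle.
\end{aligned} \tag{17}$$

Since $z=re+2th$ and $a'=a'p_0$,

$$\langle az,a'\rangle=r\langle a,a'\rangle+2t\langle ahp_0,a'\rangle\ge r\langle a,a'\rangle-r\theta_1\|a'\|^2-\frac{t^2}{r\theta_1}\|ahp_0\|^2.$$

The same holds with $b,b',\theta_2$ in place of $a,a',\theta_1$. Prop. 1 with $p=p_0$ therefore gives

$$\begin{aligned}
F(p_1+t^2p_2)\ge{}&(1+t)\,\mathrm{tr}[a^2+b^2+(1+t^{-1})ab]\\
&+r\left(\langle a,a'\rangle-\theta_1\|a'\|^2\right)+r\left(\langle b,b'\rangle-\theta_2\|b'\|^2\right).
\end{aligned}$$

By (7), the right-hand side equals $\frac12\sum_{i,k}\kappa_{ik}g_{ik}^2$. ∎

The next proposition contains our sufficient conditions. To prove it, we write a multiple of $w^{-1}$ as an average of matrices $p_1+t^2p_2$, in such a way that every coefficient (16) has a positive average.

**Proposition 2** *Let $x,w\in\mathcal S_{++}$ commute. Suppose that either*

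*(a) $y\in\mathcal N\big(x,w,\psi(\gamma(x,w))\big)$, or*

*(b) $y\in\mathcal N(x,w,7/9)$, and $w_k\le w_i$ whenever $i,k$ lie in the same block and $x_k>x_i$.*

*Then $AB^*$ given by (2) is strictly monotone. Consequently, (1) has a unique solution for every monotone $M$ and all $s_1,s_2\in\mathcal S$.*

**Proof.** The form (5) is a sum over the blocks, so it suffices to consider one block. We take $x,w$ diagonal and fix $g\ne0$ in (6). Let $\rho=\mathrm{diag}[\rho_1,\ldots,\rho_n]$ be the positive multiple of $w^{-1}$ with $\max_i\rho_i=1$. By (8), we must show that $F(\rho)>0$.

If $y\in\mathcal N(x,w,\beta)$, then after dividing $y$ by $1-\beta$, the eigenvalues of $z$ lie in $[1,(1+\beta)/(1-\beta)]$. Such a $z$ is a convex combination of symmetric matrices whose eigenvalues are endpoints of this interval. Since $F(\rho)$ is linear in $z$, we may assume that $z$ is one of these matrices.

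**(a)** Let $t:=1/\gamma(x,w)$, computed before restricting to the block. Then $\psi(1/t)=(r^2-1)/(r^2+1)$, so the eigenvalues of $z$ lie in $\{1,r^2\}$. By (3),

$$x_i<5t^2x_k\quad\Longrightarrow\quad\rho_k\ge t^2\rho_i. \tag{18}$$

With the convention $\max\emptyset=0$, define

$$\mu_k:=\max\{\rho_j:x_j\le x_k\},\qquad \nu_k:=\max\{\rho_j:x_j\le x_k,\ x_j<5t^2x_k\}.$$

Both are nondecreasing functions of $x_k$, and $\nu_k\le\mu_k\le1$. By (18), $t^2\nu_k\le\rho_k\le\mu_k$. Hence there are $\pi_k\in[0,1]$ with

$$\rho_k=\pi_k\mu_k+(1-\pi_k)t^2\nu_k. \tag{19}$$

Let $\tau$ be uniformly distributed on $(0,1)$. For each $k$, toss a coin that shows heads with probability $\pi_k$, independently of $\tau$ and of the other coins. Put $k$ in $I_1$ if its coin shows heads and $\tau<\mu_k$. Put $k$ in $I_2$ if its coin shows tails and $\tau<\nu_k$. Otherwise put $k$ in $I_0$.

By (19), $\mathbb E[p_1+t^2p_2]=\rho$, so Cor. 1 gives

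$$F(\rho)\ge\frac12\sum_{i,k}\mathbb E[\kappa_{ik}]\,g_{ik}^2.$$

It remains to prove that $\mathbb E[\kappa_{ik}]>0$ for all $i,k$.

Since $\rho_k>0$, (19) shows that each coin has an outcome of positive probability whose threshold, $\mu_k$ or $\nu_k$, is positive. Thus $I_0=\emptyset$ with positive probability, and on this event every $\kappa_{ik}$ is positive. So $\mathbb E[\kappa_{ik}]>0$ for any pair for which $\kappa_{ik}$ is always nonnegative. This includes the case $i=k$.

*Case 1: $5t^2\le1$.* We show that every $\kappa_{ik}$ is always nonnegative. Here $\nu_i=\max\{\rho_j:x_j<5t^2x_i\}$. Let $i\in I_0$, so that $\tau\ge\nu_i$.

If $k\in I_1$, then $\mu_k>\nu_i$. Hence some $j$ satisfies $x_j\le x_k$ and $\rho_j>\nu_i$. The latter inequality forces $x_j\ge5t^2x_i$, so $x_k\ge\theta_1x_i$. If $k\in I_2$, then $\nu_k>\nu_i$, so $x_k>x_i=\theta_2x_i$. In both cases $\kappa_{ik}\ge0$. The other entries of (16) are clearly nonnegative.

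*Case 2: $5t^2>1$.* Now $\nu_k=\mu_k$ for all $k$, so $I_0=\{k:\mu_k\le\tau\}$. Also $1<\theta\le5t^2$, by (9) and $r-t^2\ge1$.

Fix $i\ne k$ with $x_i\le x_k$, so that $\mu_i\le\mu_k$. With probability $\mu_i$, neither index is in $I_0$. With probability $\mu_k-\mu_i$, only $i$ is in $I_0$. Otherwise both are in $I_0$. These events are independent of the coins.

If $x_k\ge\theta x_i$, then $\kappa_{ik}$ is always nonnegative. So suppose $x_k<\theta x_i$. Every $j$ with $x_j\le x_k$ then satisfies $x_j<5t^2x_i$, and (18) and (19) give

$$t^2\mu_k\le\rho_i=\mu_i\left(t^2+\pi_i(1-t^2)\right).$$

Therefore

$$(\mu_k-\mu_i)\,r(\theta-1)\le\mu_i\pi_i\delta,\qquad\text{where}\quad\delta:=\frac{r(\theta-1)(1-t^2)}{t^2}. \tag{20}$$

We have $\delta<2(1+t)$. Indeed, by (9) this is equivalent to the positivity of

$$2t^2(r-t^2)-(1-t)r(5t^2-1)=(1-5t^2+8t^4)+(t-t^3).$$

The first summand on the right is a quadratic in $t^2$ with negative discriminant, and the second is nonnegative.

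Now use (16), (20) and $1-\theta x_i/x_k\ge-(\theta-1)$. When the coin of $k$ is fixed at heads, the expectation of $\kappa_{ik}$ is at least

$$\mu_i\left(\pi_i\big(2(1+t)-\delta\big)+(1-\pi_i)(1+t)^2\right)>0.$$

When it is fixed at tails, the expectation is at least

$$\mu_i\left(\pi_i\big((1+t)^2-t^2\delta\big)+(1-\pi_i)\,2t^2(1+t)\right)>0,$$

because $t^2\delta<2t^2(1+t)\le(1+t)^2$. This proves (a).

**(b)** Here the eigenvalues of $z$ lie in $\{1,8\}$. For $\tau\in(0,1)$, let $I_1:=\{k:\rho_k>\tau\}$, let $I_0$ be its complement, and let $p_1,p_0$ be the coordinate projections. If $i\in I_0$ and $k\in I_1$, then $w_i>w_k$, so $x_i\le x_k$ by hypothesis.

Let $a:=p_1c$ and $b:=p_1c^Tp_0$. Then $ba=b^2=0$, and (7) gives

$$\langle a-b,b\rangle=\sum_{i\in I_0,\,k\in I_1}\left(1-\frac{x_i}{x_k}\right)g_{ik}^2\ge0. \tag{21}$$

The expansion used in (17) gives $F(p_1)=\mathrm{tr}[z(a^Ta+a^2)]+\langle az,b\rangle$. Adding two vanishing terms, we can write $H:=F(p_1)-2\,\mathrm{tr}[a^2]-3\langle a-b,b\rangle$ as

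$$\begin{aligned}
H={}&\mathrm{tr}[za^Ta]+\mathrm{tr}[(z-2e)a^2]+\langle a(z-3e),b\rangle+3\|b\|^2\\
&+\tfrac12\mathrm{tr}[(5e-z)ba]+\tfrac1{14}\mathrm{tr}[(13e-6z)b^2].
\end{aligned}$$

We evaluate this expression in an orthonormal eigenbasis of $z$, with $K_1,K_2$ indexing the eigenvalues $1,8$. The terms indexed by $K_1\times K_1$ sum to

$$\tfrac72\|b_{[1]}^+\|^2+2\|a_{[1]}^--b_{[1]}^-\|^2+\tfrac12\|b_{[1]}^-\|^2.$$

For $i\in K_1$ and $j\in K_2$, the terms indexed by $(i,j)$ and $(j,i)$ sum to

$$\left(a_{ji}+\tfrac52a_{ij}+b_{ij}-b_{ji}\right)^2+\tfrac74(a_{ij}+b_{ji})^2+2b_{ij}^2+\tfrac14b_{ji}^2.$$

The terms indexed by $K_2\times K_2$ sum to

$$\Big(14\|a_{[2]}^+\|^2+\tfrac72\langle a_{[2]}^+,b_{[2]}^+\rangle+\tfrac12\|b_{[2]}^+\|^2\Big)+\Big(2\|a_{[2]}^-\|^2+\tfrac{13}2\langle a_{[2]}^-,b_{[2]}^-\rangle+\tfrac{11}2\|b_{[2]}^-\|^2\Big),$$

which is nonnegative because $(7/2)^2<28$ and $(13/2)^2<44$. Thus $H\ge0$.

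Returning to the original basis and using (21), we obtain

$$F(p_1)\ge2\,\mathrm{tr}[a^2]=2\sum_{i,k\in I_1}g_{ik}^2.$$

The integral of $p_1$ over $\tau\in(0,1)$ is $\rho$. Hence $F(\rho)\ge2\sum_{i,k}\min\{\rho_i,\rho_k\}\,g_{ik}^2>0$. ∎

To illustrate Prop. 2, suppose the eigenvalues of $x$ form clusters, with a gap of ratio at least 5 between consecutive clusters. Let $w$ be constant on each cluster and nonincreasing from one cluster to the next. Then $\gamma(x,w)=1$, so the radius $4/5$ applies no matter how far apart the values of $w$ are. Without any gap assumption, part (b) gives the radius $7/9$ around $y=\omega x^{-\alpha}$ for all $\omega>0$ and $\alpha\ge1$.

Prop. 2 also gives a direct test for a given pair $(x,y)$. Diagonalize $x$ and take $w$ proportional to $\mathrm{diag}[x_1y_{11},\ldots,x_ny_{nn}]$. By part (a), the AHO direction exists if $y$, symmetrically scaled to have unit diagonal, has condition number at most $(1+2/\gamma(x,w))^2$.

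The form (5) equals $2\langle Ad,Bd\rangle$, so the roles of $x$ and $y$ may be interchanged. It is linear in $y$, and it is nonnegative when $y$ and $xy+yx$ are positive semidefinite. Hence strict monotonicity persists if a matrix of this last kind is added to any $y$ covered by Prop. 2. Finally, the Monteiro-Zhang direction with invertible scaling $P\in\mathcal X$ is the AHO direction of a scaled monotone problem at $(PxP^T,P^{-T}yP^{-1})$; see [3, 7]. Prop. 2 applies to this pair, with a weight commuting with $PxP^T$.

We next show that the radius in Prop. 2(a) has the right order for every weight, and is exact in the worst case.

**Proposition 3** *(a) For all commuting $x,w\in\mathcal S_{++}$, with $\gamma:=\gamma(x,w)$,*

$$\beta^*(x,w)\le\left(\frac{48}{\gamma^2+25}\right)^{1/2}\le\sqrt{13}\,\psi(\gamma). \tag{22}$$

*(b) If some block has size at least 3, then for every $\gamma\ge1$,*

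$$\inf\{\beta^*(x,w):\ x,w\in\mathcal S_{++},\ xw=wx,\ \gamma(x,w)=\gamma\}=\psi(\gamma).$$

**Proof.** (a) The second inequality in (22) follows from

$$\frac{48}{\psi(\gamma)^2}=12\left(\gamma+1+\frac1{\gamma+1}\right)^2\le12\gamma^2+24\gamma+39\le13(\gamma^2+25).$$

The first is trivial if $\gamma^2\le23$. So assume $\gamma^2>23$, and let $\beta:=(48/(\gamma^2+25))^{1/2}<1$. Take $x,w$ diagonal and let $i,k$ attain the maximum in (3). Then $i\ne k$ and

$$\sigma:=x_i/x_k\le5/\gamma^2,\qquad \eta:=w_i/w_k\le1/\gamma^2.$$

Let $z$ agree with $e$ except that $z_{ik}=z_{ki}=\beta$. The matrix $y$ determined by (6) lies in $\mathcal N(x,w,\beta)$. For real $\xi$, choose $g\in\mathcal S$ so that $c_{ii}=\xi$, $c_{ki}=1$, $c_{ik}=\sigma$, and all other entries of $c$ vanish. Then

$$w_iF(w^{-1})=2\xi^2+\beta(1+3\sigma)\xi+(1+\sigma)(\sigma+\eta).$$

This quadratic in $\xi$ has a real root, because

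$$\frac{8(1+\sigma)(\sigma+\eta)}{(1+3\sigma)^2}\le\frac{8(\sigma+\gamma^{-2})}{1+5\sigma}\le\frac{48}{\gamma^2+25}=\beta^2.$$

Here the first inequality uses $(1+\sigma)(1+5\sigma)\le(1+3\sigma)^2$. The second holds because the middle expression increases with $\sigma$ when $\gamma^2>5$. By (8), $AB^*$ is not strictly monotone, so $\beta^*(x,w)\le\beta$.

(b) The infimum is at least $\psi(\gamma)$ by Prop. 2. For the reverse inequality, assume that the indices $1,2,3$ lie in one block. For $s\ge\gamma$, let

$$x:=\mathrm{diag}[1,s,s^2,1,\ldots,1],\qquad w:=\mathrm{diag}[1,1,\gamma^2,1,\ldots,1].$$

Then $\gamma(x,w)=\gamma$. Fix $R>1+2/\gamma$, and let $z$ agree with $e$ except for its leading $3\times3$ submatrix

$$\begin{bmatrix}R&0&(R-1)\sqrt R\\0&1&0\\(R-1)\sqrt R&0&R^2-R+1\end{bmatrix}.$$

This submatrix has eigenvalues $1,1,R^2$. Hence the matrix $y$ determined by (6) satisfies

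$$\frac{2}{R^2+1}\,y\in\mathcal N\left(x,w,\frac{R^2-1}{R^2+1}\right).$$

Let $\xi:=-(R-1)/(2\sqrt R)$. Choose $g\in\mathcal S$ so that the only nonzero entries of $c$ are $c_{21}=\xi$, $c_{12}=\xi/s$, $c_{32}=1$ and $c_{23}=1/s$. Then

$$\lim_{s\to\infty}F(w^{-1})=R\xi^2+(R-1)\sqrt R\,\xi+\frac1{\gamma^2}=\frac1{\gamma^2}-\frac{(R-1)^2}{4}<0.$$

Thus $\beta^*(x,w)\le(R^2-1)/(R^2+1)$ for all large $s$. This bound tends to $\psi(\gamma)$ as $R$ decreases to $1+2/\gamma$. ∎

Props. 2(a) and 3(a) together prove (4). They also determine which weight functions admit a uniform radius.

**Corollary 2** *Let $\phi:(0,\infty)\to(0,\infty)$. The radii $\beta^*(x,\phi(x))$ are bounded away from zero, over all $n$, all block structures and all $x\in\mathcal S_{++}$, if and only if there is a $C\ge1$ such that*

$$\phi(\tau)\le C\phi(\sigma)\quad\text{whenever}\quad\tau\ge C\sigma>0. \tag{23}$$

*In particular, the centers $y=x^{-\alpha}$ admit a uniform positive radius if and only if $\alpha\ge1$.*

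**Proof.** By (4), the radii are bounded away from zero exactly when $\gamma(x,\phi(x))$ is bounded above. If (23) holds, then (3) gives $\gamma(x,\phi(x))^2\le5C$.

Conversely, suppose $\gamma(x,\phi(x))^2\le C$ always, and let $\tau\ge C\sigma$. Take $x=\mathrm{diag}[\sigma,\tau]$ in a single block. Since $5\tau/\sigma>C$, (3) forces $\phi(\tau)/\phi(\sigma)\le C$. The last assertion is the case $\phi(\tau)=\tau^{1-\alpha}$. ∎

We close with an example showing that Prop. 2 follows neither from (i) nor from any sufficient condition on the eigenvalues of $xy$ alone. Consider a single block of size 3 and fix $R>3$. The proof of Prop. 3(b), with $\gamma=1$, gives a pair for which $xy$ has eigenvalues $1,1,R^2$ and $AB^*$ is not strictly monotone. Every eigenvalue condition guaranteeing strict monotonicity must therefore reject this spectrum. Now let

$$x:=\mathrm{diag}[1,s,s^2],\qquad w:=\mathrm{diag}[R^2,1,1],\qquad y:=x^{-1/2}\,o\,w\,o^T\,x^{-1/2},$$

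where $s\ge5$ and $o$ is a rotation of the first two coordinates through a small nonzero angle.

Again $xy$ has eigenvalues $1,1,R^2$. We have $\gamma(x,w)=1$, and $y\in\mathcal N(x,w,4/5)$ once the angle is small enough, independently of $s$. So Prop. 2 applies for every $s\ge5$. On the other hand, the diagonal of $xy+yx$ does not depend on $s$, while its $(1,2)$ entry is $(s^{1/2}+s^{-1/2})(owo^T)_{12}$. Hence the least eigenvalue of $xy+yx$ tends to $-\infty$ as $s\to\infty$.

We have not tried to minimize the constants $5$ in (3) and $\sqrt{13}$ in (4). The best dimension-free constant in Prop. 2(b) is also left open. Since the example in the proof of Prop. 3(b) has $w=e$ when $\gamma=1$, that constant lies between $7/9$ and $4/5$.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, *SIAM J. Optim.*, 8 (1998), 746–768.

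[2] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080, November 2026.

[3] R. D. C. Monteiro, Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions, *SIAM J. Optim.*, 8 (1998), 797–812.

[4] R. D. C. Monteiro and P. R. Zanjácomo, A note on the existence of the Alizadeh-Haeberly-Overton direction for semidefinite programming, *Math. Programming*, 78 (1997), 393–396.

[5] M. Shida, S. Shindoh, and M. Kojima, Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP, *SIAM J. Optim.*, 8 (1998), 387–396.

[6] M. J. Todd, K. C. Toh, and R. H. Tütüncü, On the Nesterov-Todd direction in semidefinite programming, *SIAM J. Optim.*, 8 (1998), 769–796.

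[7] P. Tseng, Further notes on the existence of search directions in interior-point methods for the monotone semi-definite LCP, Manuscript, Department of Mathematics, University of Washington, Seattle, August 1996.

[8] L. Tunçel and H. Wolkowicz, Strengthened existence and uniqueness conditions for search directions in semidefinite programming, *Linear Algebra Appl.*, 400 (2005), 31–60.
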